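\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\TT}{\mathbb T}
\newcommand{\F}{\mathcal F}
\newcommand{\NN}{\mathcal N}
\newcommand{\one}{\mathbf1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\convp}{\xrightarrow{p}}
\newcommand{\convd}{\Rightarrow}
\newcommand{\ha}{\widehat\alpha}
\newcommand{\ta}{\widetilde\alpha}
\newcommand{\hd}{\widehat d}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
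\DeclareMathOperator{\fr}{frac}
\title{Gaussian Approximation of the Hill Estimator at All Ranks\\
in Linear Preferential Attachment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We approximate the entire Hill plot of a linear preferential attachment
graph by a single Gaussian process. The graph has $n$ vertices, $m\ge1$
edges per arrival and offset $\delta>-m$, and its extreme-value index is
$\alpha=m/(2m+\delta)$. Limit laws for the Hill estimator at rank $k$ were
known for $k=O(n^{2m/(4m+\delta)})$. Our approximation is uniform over
$1\le k<n$, and its standardized error is a negative power of
$\min(k,n/k)$. It determines the limit laws along all sequences with
$k\to\infty$ and $k/n\to0$. Beyond the known range they are either normal
with a new variance or supported on two points. The condition
$\sqrt k(k/n)^\alpha\to0$ in the known central limit theorem turns out to
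be necessary for every $\delta$ when $m\ge3$, and for all but finitely many
$\delta$ when $m\le2$. Exceptions do occur. A digamma version of the
estimator is asymptotically normal with no such condition and satisfies a
Darling--Erd\H{o}s law, which gives confidence intervals valid under any
data-dependent choice of $k$. The proof couples martingales built from
Gamma tail probabilities with a Gaussian process on all scales at once.
\end{abstract}

\section{Introduction}\label{sec:intro}
In a preferential attachment graph, new edges favor vertices that are
already well connected, and the degrees develop a power-law tail
\citep{ba1999,brst2001}. Suppose that each vertex arrives with $m$ edges
and that a vertex of degree $d$ has weight $d+\delta$. The tail exponent is
then $p=2+\delta/m$. In practice $\alpha=1/p$ is estimated by computing the
estimator $\ha_n(k)$ of \citet{hill1975} from the $k$ largest degrees,
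plotting it against the rank $k$, and choosing $k$ from the plot. A
distribution theory for this procedure has to cover all ranks jointly.

\citet{wr2019} established consistency for $m=1$. For every $m\ge1$ and
$\delta>-m$, \citet[Theorem~2.1]{wang2026a} proved that
\begin{equation}\label{eq:known}
 \sqrt{k_n}\{\ha_n(k_n)-\alpha\}\convd N(0,V),
\end{equation}
with an explicit $V<\alpha^2$, when $k_n\to\infty$ is deterministic and
\begin{equation}\label{eq:rate}
 \sqrt{k_n}(k_n/n)^\alpha\to0,\qquad\text{that is,}\qquad
 k_n=o(n^{2/(p+2)}).
\end{equation}
That paper leaves open whether \eqref{eq:rate} is necessary and what
happens when the rank depends on the data. \citet{wang2026b} then treated
ranks of the exact order $n^{2/(p+2)}$. The results there include a
functional limit for the tail counts, subsequential limits of $\ha_n$ that
retain the rounding of the threshold, first- and second-order bias
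corrections, and inference after one particular selection rule, which picks
a rank of this order. Since $2/(p+2)<2/3$, most intermediate ranks lie
outside both ranges.

\citet{rs2016} and \citet{bb2022} obtained Gaussian limits for the counts
of fixed degrees, and \citet{bl2012} proved concentration for growing
degrees in the tree case. \citet{gv2017} showed that the maximum-likelihood
estimator of $\delta$, which uses all degrees, is asymptotically normal.
These results do not describe the joint fluctuations of the tail counts
across diverging thresholds.

For independent observations, joint control over ranks comes from weighted
Brownian approximations \citep{cchm1986,ddr2000}. Their construction starts
from uniform order statistics, which are not available for the degrees of a
growing graph. Integer values cause a separate difficulty. \citet{mmt2013}
showed that rounding a Pareto sample makes the Hill plot oscillate and
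restricts the ranks at which the usual normal limit applies.

We prove a weighted Gaussian approximation for the tail counts and the Hill
plot over all ranks $1\le k<n$ (Theorem~\ref{thm:main}). It has three
consequences. First, \eqref{eq:known} holds for every intermediate sequence
once the centering accounts for the lattice, and it holds with centering
$\alpha$ for a digamma version of the estimator
(Corollary~\ref{cor:clt}). Second, we find all limit laws of the unmodified
estimator along intermediate sequences, characterize its asymptotic
normality, and show that \eqref{eq:rate} is necessary for \eqref{eq:known}
outside a finite, nonempty set of pairs $(m,\delta)$
(Theorem~\ref{thm:regimes} and Corollary~\ref{cor:necessity}). Third, the
largest standardized error over all ranks has a Gumbel limit, which
provides intervals that remain valid under every selection rule
(Theorem~\ref{thm:band}).

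As in \citet{wang2026a}, the proof exposes the graph one edge at a time. We
use explicit test functions, given by Gamma tail probabilities, so that
each rank has one martingale that does not depend on $n$. An exponential
inequality for sums over vertices controls the conditional covariances.
Lindeberg replacement with Gaussian smoothing, the method behind
Yurinskii-type couplings \citep{pollard2002,cmu2022}, then bounds a total
variation distance for infinitely many ranks together. The maximal coupling
of \citet{goldstein1979} converts this bound into an almost sure
approximation.

The model and the results are in Section~\ref{sec:model}.
Section~\ref{sec:proof} proves the approximation,
Section~\ref{sec:limits} derives the limit laws, and
Section~\ref{sec:discussion} records what is not covered.
Appendix~\ref{sec:gamma} contains bounds for the Gamma test functions, and
Appendix~\ref{sec:variances} compares the two limiting variances.

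\section{Model and results}\label{sec:model}
\subsection{Sequential attachment}
We use the model of \citet{wang2026a}. For fixed $m\ge1$ and $\delta>-m$, set
\[
 p=2+\delta/m>1,\qquad \alpha=1/p,\qquad r=m+\delta=m(p-1),\qquad
 \beta^p=\Gamma(r+p)/\Gamma(r).
\]
The initial graph consists of vertices $1$ and $2$ and $m$ edges between
them. Vertex $n\ge3$ attaches $m$ edges, one after another, to vertices in
$\{1,\dots,n-1\}$. We give its $i$th edge the time $t=n-1+i/m$, so time runs
through $\TT=\{2,2+1/m,2+2/m,\dots\}$, and we write $t-$ for $t-1/m$. Let
$D_v(t)$ be the degree of vertex $v\le t$ at time $t$, so that $D_n(n)=m$.
With $\F_t$ the history up to time $t$, the target $J_t$ of the edge is
chosen by
\begin{equation}\label{eq:attachment}
 \PP(J_t=v\mid\F_{t-})=\frac{D_v(t-)+\delta}{W_t},\quad v\le t-,\qquad
 W_t=mp(n-1)-2m+i-1.
\end{equation}
Note that $W_t=mpt+O(1)$. The limiting degree law and its tail are
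\begin{equation}\label{eq:pi}
 \pi_d=p\beta^p\frac{\Gamma(d+\delta)}{\Gamma(d+\delta+p+1)},\qquad
 q_d=\sum_{j>d}\pi_j=\alpha(d+\delta)\pi_d=\beta^pd^{-p}\{1+O(d^{-1})\}
\end{equation}
for $d\ge m$, and $q_{m-1}=1$. Its mean logarithmic excess satisfies
\begin{equation}\label{eq:excess}
 h_d=\frac1{q_d}\sum_{j>d}\pi_j\log\frac jd=\alpha+\frac Bd+O(d^{-2}),
 \qquad B=\frac{\delta+p+1/2}{p+1};
\end{equation}
see \citet[Appendix~B.2]{wang2026a}.

Let $T_n(d)$ count the vertices with $D_v(n)>d$. For $1\le k<n$, let
$\hd=\hd_n(k)$ be the $(k+1)$th largest degree at time $n$. It is
determined by
\begin{equation}\label{eq:threshold}
 T_n(\hd)\le k<T_n(\hd-1).
\end{equation}
The Hill estimator is
\begin{equation}\label{eq:hill}
 \ha_n(k)=\frac1k\sum_{v:\,D_v(n)>\hd}\log\frac{D_v(n)}{\hd}
 =\frac1k\sum_{j\ge\hd}T_n(j)\log(1+1/j).
\end{equation}
A deterministic sequence of ranks is \emph{intermediate} if $k_n\to\infty$
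and $k_n/n\to0$.

\subsection{The Gaussian approximation}
Only $T_n(\hd)$ vertices contribute to \eqref{eq:hill}, so its natural
centering is
\[
 \bar\alpha_n(k)=h_{\hd}\,T_n(\hd)/k.
\]
The lattice effect can also be removed from the estimator itself. With
$d=\max(\hd,2m)$, define
\begin{equation}\label{eq:digamma}
 \Psi(y)=\sum_{j>d}\frac{T_n(j)}{m+y(j-2m)}-T_n(d),\qquad
 \ta_n(k)=\inf\{y\ge0:\Psi(y)\le0\}.
\end{equation}
The function $\Psi$ is nonincreasing and involves only $m$ and the upper
degrees. If $\psi=\Gamma'/\Gamma$ and $\delta_y=m(1/y-2)$, the equation
$\Psi(y)=0$ reads
\[
 y=\frac1{T_n(d)}\sum_{v:\,D_v(n)>d}
   \{\psi(D_v(n)+\delta_y)-\psi(d+1+\delta_y)\}.
\]
Thus $\ta_n$ is a Hill estimator with the logarithm replaced by a shifted
digamma function. At $d=m-1$ this equation would be the likelihood equation
of \citet{gv2017}, to first order.

Write $G_a$ for a Gamma variable with shape $a$ and unit scale, and let
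$\xi,\xi'$ be independent copies of $(G_r/\beta)^p$, which has mean one.
Let $Y$ be the continuous centered Gaussian process on $[0,\infty)$ with
\begin{equation}\label{eq:covariance}
 \Cov\{Y(k),Y(l)\}=k\wedge l-(1+1/m)\,\E(k\xi\wedge l\xi'),
\end{equation}
and put
\[
 Z(k)=\alpha\Bigl\{\int_0^kY(s)\frac{\dd s}s-Y(k)\Bigr\}.
\]
After a change of variable, \eqref{eq:covariance} is the covariance found at
a single scale by \citet[Eq.~(14)]{wang2026b}. Lemma~\ref{lem:covariance}
shows that $Y$ exists and that the processes $Z$ and $\alpha Y$ have the
same law. By \citet[Lemma~3.9]{wang2026a},
\begin{equation}\label{eq:sigma}
 \sigma^2:=\Var Y(1)=1-2(1+1/m)I_{1/2}(r+p,r)\in(0,1),\qquad
 V=\alpha^2\sigma^2,
\end{equation}
where $I_x$ is the regularized incomplete beta function and $V$ is the
variance in \eqref{eq:known}. Hence $Z(k)/\sqrt k$ has law $N(0,V)$ for
every $k$. Errors are measured by
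\[
 w_n(s)=\min\{s,(n/s)^\alpha\},\quad 0<s\le n,\qquad\qquad \eta=1/20.
\]

\begin{theorem}\label{thm:main}
Let $m\ge1$ and $\delta>-m$. The graph process and $Y$ can be constructed on
one probability space so that, as $n\to\infty$,
\begin{align}
 \sup_{d\ge m-1}w_n(nq_d)^\eta\,
   \frac{|T_n(d)-nq_d-Y(nq_d)|}{\sqrt{nq_d}}&=O_p(1),\label{eq:main-tail}\\
 \max_{1\le k<n}w_n(k)^\eta
   \Bigl|\sqrt k\{\ha_n(k)-\bar\alpha_n(k)\}-\frac{Z(k)}{\sqrt k}\Bigr|
   &=O_p(1),\label{eq:main-hill}\\
 \max_{1\le k<n}w_n(k)^\eta
   \Bigl|\sqrt k\{\ta_n(k)-\alpha\}-\frac{Z(k)}{\sqrt k}\Bigr|
   &=O_p(1).\label{eq:main-digamma}
\end{align}
The centering in \eqref{eq:main-hill} satisfies
\begin{equation}\label{eq:main-bias}
 \max_{1\le k<n}\frac{\sqrt k\,|\bar\alpha_n(k)-\alpha|}
      {\sqrt k(k/n)^\alpha+w_n(k)^{-\eta}}=O_p(1).
\end{equation}
\end{theorem}

The same process $Y$ serves for every $n$. Since $w_n(k_n)\to\infty$ for
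every intermediate sequence, \eqref{eq:main-hill} and \eqref{eq:main-bias}
contain the implication from \eqref{eq:rate} to \eqref{eq:known}. They also
show that \eqref{eq:rate} matters only for the centering.

\begin{corollary}\label{cor:clt}
Let $k_n$ be any intermediate sequence, and let $\widehat k_n$ be possibly
random ranks with $\widehat k_n/k_n\convp1$. Then both
$\widehat k_n^{1/2}\{\ha_n(\widehat k_n)-\bar\alpha_n(\widehat k_n)\}$ and
$\widehat k_n^{1/2}\{\ta_n(\widehat k_n)-\alpha\}$ converge in law to
$N(0,V)$.
\end{corollary}

\begin{proof}
The process $k_n^{-1/2}Z(k_n\,\cdot)$ has the law of the continuous process
$Z$. Therefore
$Z(\widehat k_n)/\widehat k_n^{1/2}-Z(k_n)/k_n^{1/2}\convp0$. Apply
\eqref{eq:main-hill} and \eqref{eq:main-digamma}, noting that
$w_n(\widehat k_n)\convp\infty$.
\end{proof}

\subsection{Limit laws with deterministic centering}
Given an intermediate sequence, define $d_n$ by
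$nq_{d_n}\le k_n<nq_{d_n-1}$, and put
\[
 \lambda_n=\frac{n\pi_{d_n}}{\sqrt{k_n}},\qquad
 \theta_n=\frac{k_n-nq_{d_n}}{n\pi_{d_n}}\in[0,1),\qquad
 z_n=\lambda_n(\theta_n-\one\{\theta_n>1/2\}).
\]
In units of $\sqrt{k_n}$, $\lambda_n$ is the typical size of the tie at the
threshold, and $z_n$ is the signed distance from $k_n$ to the nearest of the
numbers $nq_d$. By \eqref{eq:pi},
\begin{equation}\label{eq:lambda}
 \lambda_n\sim p\sqrt{k_n}/d_n\sim(p/\beta)\sqrt{k_n}(k_n/n)^\alpha,
\end{equation}
so \eqref{eq:rate} means $\lambda_n\to0$. Let $\fr(x)=x-\lfloor x\rfloor$
and $V^*=\Var\{Z(1)+\alpha Y(1)\}$. This variance is positive by
Lemma~\ref{lem:covariance} and is evaluated in \eqref{eq:vstar}.

\begin{theorem}\label{thm:regimes}
Let $k_n$ be intermediate. The following statements hold, also along
subsequences.
\begin{enumerate}
\item[(i)] If $\lambda_n\to0$, then \eqref{eq:known} holds.
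\item[(ii)] If $\lambda_n\to\lambda\in(0,\infty)$ and $\theta_n\to\theta$, then
\[
 \sqrt{k_n}\{\ha_n(k_n)-\alpha\}\convd
 Z(1)+\alpha\lambda\bigl\{B-\fr\bigl(\theta-Y(1)/\lambda\bigr)\bigr\},
\]
and this limit is neither normal nor degenerate.
\item[(iii)] If $\lambda_n\to\infty$ and $z_n\to z\in\R$, then
$d_n\{\ha_n(k_n)-\alpha\}\convd B-\one\{Y(1)>z\}$.
\item[(iv)] If $|z_n|\to\infty$, then
$\sqrt{k_n}\{\ha_n(k_n)-nq_{d_n}h_{d_n}/k_n\}\convd N(0,V^*)$.
\end{enumerate}
Consequently, $\ha_n(k_n)$ converges in law to $N(0,1)$ under some
deterministic centering and scaling if and only if
$\min(\lambda_n,1/|z_n|)\to0$.
\end{theorem}

Every subsequence has a further subsequence that falls under one of the four
cases. Case~(i) is the theorem of \citet{wang2026a}, and limits at the scale
of case~(ii) were obtained by \citet[Proposition~S4]{wang2026b}. Cases~(iii)
and~(iv) cover all larger intermediate ranks. In case~(iv) the threshold is
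deterministic with high probability, which changes the variance. For $m=1$
and $\delta=0$ one has $V=1/8$ and $V^*=3/2-2\log2$.

\begin{corollary}\label{cor:necessity}
For each $m$ there is a finite set $\mathcal E_m$, which does not contain
$0$ and is empty for $m\ge3$, with the following property. If
$\delta\notin\mathcal E_m$, an intermediate sequence satisfies
\eqref{eq:known} if and only if it satisfies \eqref{eq:rate}. For $m=1$
there are an offset $\delta\in(-1,0)$ and an intermediate sequence for which
\eqref{eq:known} holds and \eqref{eq:rate} fails.
\end{corollary}

\subsection{A simultaneous confidence band}
The last result is an analogue of the theorem of \citet{de1956}. Let
$K_n<n$ be integers tending to infinity; the choice $K_n=n-1$ is allowed.
Put $L_n=\log K_n$ and
\[
 c_n(x)=\alpha\sigma\,
 \frac{2\log L_n+\frac12\log\log L_n-\log\{\sigma^2\Gamma(1/2)\}+x}
      {\sqrt{2\log L_n}}.
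\]
For known $m$, \eqref{eq:sigma} makes $c_n(x)$ a function of
$\alpha\in(0,1)$. Let $\widehat c_n(x)$ be its value at
$\ta_n(\lfloor\sqrt n\rfloor)$, or at $1/2$ if that estimate is outside
$(0,1)$.

\begin{theorem}\label{thm:band}
For every $x\in\R$,
\[
 \PP\bigl\{|\ta_n(k)-\alpha|\le c_n(x)/\sqrt k\ \text{ for all }
 1\le k\le K_n\bigr\}\longrightarrow\exp(-e^{-x}),
\]
and the same holds with $\widehat c_n(x)$ in place of $c_n(x)$. If
$K_n=O(n^{2/(p+2)})$, both statements also hold with $\ha_n(k)$ in place of
$\ta_n(k)$.
\end{theorem}

In particular, however $\widehat k\le K_n$ is chosen from the data, the
interval $\ta_n(\widehat k)\pm\widehat c_n(x)\widehat k^{-1/2}$ has
asymptotic coverage at least $\exp(-e^{-x})$.

\section{Proof of the Gaussian approximation}\label{sec:proof}
Positive constants $c,C$ depend only on $m$ and $\delta$ unless stated
otherwise. Sums over $t$ run through $\TT\setminus\{2\}$. For a function $f$
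on $\{m,m+1,\dots\}$, write $\nabla f(j)=f(j+1)-f(j)$ and
\[
 \pi f=\sum_j\pi_jf(j),\qquad \NN_tf=\sum_{v\le t}f(D_v(t)),\qquad
 S_tf=\NN_tf-t\,\pi f.
\]
The letter $a$ denotes the weight function $a(j)=j+\delta$. Since
$\alpha a(j)\pi_j=q_j$, summation by parts gives
\begin{equation}\label{eq:stationary}
 \alpha\,\pi(a\nabla f)=\pi f-f(m)
\end{equation}
whenever $\nabla f$ is bounded. The choice $f=a$ shows that $\pi a=mp$.

\subsection{Expected counts and concentration}
Let $\mu_t(j)=\E\NN_t\one_{\{j\}}$. A bound of order $1/j$ on the error in
the expected counts is known for a related model \citep{grechnikov2012}. We
need a relative bound as well, and one maximum principle gives both.

\begin{lemma}\label{lem:mean}
For $t\in\TT$ and $j\ge m$, $|\mu_t(j)-t\pi_j|\le C\min(j^{-1},t\pi_j)$.
Consequently, $\E\NN_tf\le Ct\,\pi f$ for $f\ge0$, and
$|\E S_tf|\le C(t\,\pi f^2)^{1/2}$ for bounded $f$.
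\end{lemma}

\begin{proof}
At integer times, $\mu_n(m)=(1-r\alpha/n)\mu_{n-1}(m)+1+O(1/n)$. Also
$\pi_m(1+r\alpha)=\pi_m+q_m=1$. Thus $e_n=|\mu_n(m)-n\pi_m|$ satisfies
$e_n\le(1-r\alpha/n)e_{n-1}+C/n$ for large $n$ and is bounded. It follows
that $\mu_t(m)=t\pi_m+O(1)$ on $\TT$.

Put $\tau_t=\tau_2\prod_{s\in\TT,\,2<s\le t}(1+p/W_s)$. Each factor equals
$\{s/(s-1/m)\}\{1+O(s^{-2})\}$, so $\tau_2>0$ can be chosen to make
$\tau_t=t+O(1)$. Consider the recursion
\[
 y_t(j)=\Bigl(1-\frac{a(j)}{W_t}\Bigr)y_{t-}(j)
        +\frac{a(j-1)}{W_t}\,y_{t-}(j-1),\qquad j>m.
\]
It is solved by $\mu_t(j)$, by $1/a(j)$, and by $\tau_t\pi_j$, the last
because $a(j-1)\pi_{j-1}-a(j)\pi_j=p\pi_j$. Let $y$ be either of the last
two solutions. We claim that $|\mu_t(j)-\tau_t\pi_j|\le Cy_t(j)$.

Degrees at time $t$ are at most $m(t-1)$. As $p>1$, there is $t_0$ such that
$\mu_t(j)=0$ whenever $t>t_0$ and $a(j)>W_t$. The claim holds for these
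pairs $(t,j)$, because $j\ge ct$ and hence $\tau_t\pi_j\le C/j$. It holds
for $t\le t_0$, where $\mu_t$ has bounded support, and for $j=m$ by the
first paragraph. At all other pairs the recursion has nonnegative
coefficients, so the claim follows, with the same constant, by induction on
$t$. This proves the first bound, and with it the bound on $\E\NN_tf$.
Finally,
\[
 \sum_j\frac{\{\mu_t(j)-t\pi_j\}^2}{t\pi_j}
 \le C\sum_{j\le t^\alpha}\frac{j^{p-1}}t+C\sum_{j>t^\alpha}tj^{-p-1}\le C,
\]
and Cauchy--Schwarz gives the bound on $\E S_tf$.
\end{proof}

The next lemma strengthens the variance bound of
\citet[Lemma~3.3]{wang2026a} to an exponential bound. It uses an observation
from that proof: the attachment probabilities stay away from one. Indeed,
while vertex $n$ is attaching, the other eligible vertices have total weight
at least $r(n-2)$, and $W_t\le mp(n-1)$. Every probability in
\eqref{eq:attachment} is therefore at most $1-c_*$, where $c_*=r/(2mp)$.

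\begin{lemma}\label{lem:concentration}
For $t\in\TT$ and bounded $f$, $\E(S_tf)^2\le Ct\,\pi f^2$. If $|f|\le1$ and
$x\ge\max(1,t\,\pi f^2)$, then $\E\exp(c|S_tf|/\sqrt x)\le C$.
\end{lemma}

\begin{proof}
Put $R=2e/c_*$. For $0\le\rho\le1-c_*$, the second derivative of
$y\mapsto\log(1-\rho+\rho e^y)$ is at least $c_*\rho/e$ on $[-1,1]$. Hence
\begin{equation}\label{eq:elementary}
 R^{-1}\log(1-\rho+\rho e^{Ry})\ge\rho(y+y^2)\ge\rho(e^y-1),\qquad |y|\le1/R.
\end{equation}
Suppose that $|f|\le1/(2R)$, and let $X_v(s)=\E[e^{Rf(D_v(t))}\mid\F_s]$ for
$v\le t$ and $s\le t$. By \eqref{eq:attachment}, each $D_v$ is a Markov
chain for the filtration $(\F_s)$ with a deterministic starting value. Thus
$X_v(s)=X_v(s-)$ for $v>s-$. For $v\le s-$, with
$\rho_v=\PP(J_s=v\mid\F_{s-})$,
\[
 \frac{X_v(s)}{X_v(s-)}
 =\frac{\exp(Ry_v\one\{J_s=v\})}{1-\rho_v+\rho_ve^{Ry_v}},
\]
where $y_v$ is $\F_{s-}$-measurable and $|y_v|\le1/R$. Exactly one vertex
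receives the edge. The conditional mean of $\prod_v\{X_v(s)/X_v(s-)\}^{1/R}$
is therefore
\[
 \Bigl\{1+\sum_v\rho_v(e^{y_v}-1)\Bigr\}
 \prod_v(1-\rho_v+\rho_ve^{Ry_v})^{-1/R},
\]
which is at most one by \eqref{eq:elementary}. So $\prod_vX_v(s)^{1/R}$ is a
supermartingale. Using $e^y\le1+y+y^2$ for $|y|\le1$ and then
Lemma~\ref{lem:mean}, we obtain
\[
 \E e^{\NN_tf}\le\prod_v\{\E e^{Rf(D_v(t))}\}^{1/R}
 \le\exp(\E\NN_tf+R\,\E\NN_tf^2)\le\exp(\E\NN_tf+Ct\,\pi f^2).
\]
For general bounded $f$, apply this to $\epsilon f$ and let $\epsilon\to0$
to get $\Var\NN_tf\le Ct\,\pi f^2$. For $|f|\le1$, apply it to
$\pm f/(2R\sqrt x)$. In both cases the bound on $\E S_tf$ in
Lemma~\ref{lem:mean} allows centering at $t\,\pi f$.
\end{proof}

\subsection{Martingales indexed by rank}
For real $k,t>0$, let $x=x_{k,t}=\beta(t/k)^\alpha$ and
\[
 F_{k,t}(j)=\PP(G_{j+\delta}>x),\qquad
 u_{k,t}(j)=\nabla F_{k,t}(j)=\frac{x^{j+\delta}e^{-x}}{\Gamma(j+\delta+1)}
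 \in[0,1].
\]
This choice is suggested by the Gamma limit of a linear birth process:
$F_{k,t}(j)$ is roughly the chance that a vertex of degree $j$ at time $t$
ends up among the $k$ largest. Direct differentiation gives
\begin{equation}\label{eq:derivatives}
 \partial_tF_{k,t}=-\frac\alpha t\,au_{k,t},\qquad
 \partial_tu_{k,t}=\frac\alpha t(a-x_{k,t})u_{k,t}.
\end{equation}
Put $\phi_k(t)=F_{k,t}(m)=\PP(k\xi>t)$. By \eqref{eq:stationary} and
\eqref{eq:derivatives}, $\partial_t(t\,\pi F_{k,t})=\phi_k(t)$, so
\begin{equation}\label{eq:mean-F}
 t\,\pi F_{k,t}=\int_0^t\phi_k(s)\dd s.
\end{equation}
Lemma~\ref{lem:gamma} provides the following bounds, for $i\in\{1,2\}$ and
$\nu\in\{1,2,4\}$:
\begin{gather}
 \pi(a^iu_{k,t}^\nu)\le C
 \begin{cases}(t/k)^{\alpha r},&t\le k,\\
 (k/t)^{1+\alpha\{(\nu+1)/2-i\}},&t\ge k,\end{cases}\label{eq:moments}\\
 t\,\pi\bigl|F_{k,t}-\one\{a>x_{k,t}\}\bigr|
 +\bigl|t\,\pi\one\{a>x_{k,t}\}-k\bigr|\le Ck(k/t)^{\alpha/2},
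 \qquad t\ge k.\label{eq:indicator}
\end{gather}
In particular, \eqref{eq:derivatives} and \eqref{eq:moments} with $\nu=1$ give
\begin{equation}\label{eq:variation}
 \int_0^\infty\pi(a|\partial_tu_{k,t}|)\dd t
 \le C\int_0^\infty\min\{(t/k)^{\alpha r},(k/t)^{1-\alpha}\}\frac{\dd t}t\le C.
\end{equation}
Define
\[
 \Delta_k(t)=u_{k,t}(D_{J_t}(t-))-W_t^{-1}\NN_{t-}(au_{k,t}),\qquad
 M_k(n)=\sum_{t\le n}\Delta_k(t).
\]
By \eqref{eq:attachment}, the $\Delta_k(t)$ are martingale differences, and
$|\Delta_k(t)|\le1$.

\begin{lemma}\label{lem:martingale}
For real $k\ge1$, $\sum_t\E\Delta_k(t)^2\le Ck$, so $M_k(\infty)$ exists in
$L^2$. For integers $n\ge\max(k,2)$,
\[
 \E\{M_k(\infty)-M_k(n)\}^2\le Ck(k/n)^{\alpha/2},\qquad
 \E|S_nF_{k,n}-M_k(n)|\le C.
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:mean} and \eqref{eq:moments} give
\[
 \E\Delta_k(t)^2\le W_t^{-1}\E\NN_{t-}(au_{k,t}^2)
 \le C\min\{1,(k/t)^{1+\alpha/2}\}.
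\]
Summation proves the first two bounds. For the third, put
$\epsilon_t=F_{k,t}-F_{k,t-}+au_{k,t}/W_t$. At time $t$ one degree increases
by one, and a vertex of degree $m$ is added if $t$ is an integer. Hence
\[
 \NN_nF_{k,n}=M_k(n)+\sum_{t\le n}\NN_{t-}\epsilon_t
              +2\phi_k(2)+\sum_{v=3}^n\phi_k(v).
\]
Since $\phi_k$ is monotone with values in $[0,1]$, the last two terms sum to
$n\,\pi F_{k,n}+O(1)$ by \eqref{eq:mean-F}. Next,
$W_t^{-1}=\int_{t-}^t\alpha s^{-1}\dd s+O(t^{-2})$, so \eqref{eq:derivatives}
gives
\[
 |\epsilon_t|\le\frac Ct\int_{t-}^ta|\partial_su_{k,s}|\dd s
               +\frac C{t^2}\,au_{k,t}.
\]
By Lemma~\ref{lem:mean}, \eqref{eq:variation} and \eqref{eq:moments},
\[
 \sum_t\E\NN_{t-}|\epsilon_t|
 \le C+C\sum_tt^{-1}\min\{(t/k)^{\alpha r},k/t\}\le C.\qedhere
\]
\end{proof}

\subsection{The limiting covariance}
For $k,l,t>0$, let
\[
 \Sigma_{kl}(t)=\alpha\,\pi(au_{k,t}u_{l,t})
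   -\frac{\alpha^2}m\,\pi(au_{k,t})\,\pi(au_{l,t}).
\]
This is $m$ times the covariance of $u_{k,t}$ and $u_{l,t}$ under the
probability law $a(j)\pi_j/(mp)$. It is therefore bounded by $m$ and
positive semidefinite in $(k,l)$. The next proof twice uses the fact that
the identity minus Hardy's averaging operator is an isometry
\citep{bhs1965}; both computations are included.

\begin{lemma}\label{lem:covariance}
The integral $\int_0^\infty\Sigma_{kl}(t)\dd t$ equals the right side of
\eqref{eq:covariance}. The process $Y$ exists, $s^{-1/2}Y(s\,\cdot)$ has the
law of $Y$ for every $s>0$, and its H\"older seminorms of order less than
$1/2$ on $[0,2]$ have finite means. Moreover, $Z$ has the law of $\alpha Y$,
and $V^*>0$.
\end{lemma}

\begin{proof}
Suppress the index $t$. We have $\nabla(F_kF_l)=u_kF_l+u_lF_k+u_ku_l$, so
\eqref{eq:stationary} and \eqref{eq:derivatives} give
\[
 \partial_t\{t\,\pi(F_kF_l)\}=\phi_k\phi_l+\alpha\,\pi(au_ku_l).
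\]
By \eqref{eq:indicator}, $t\,\pi(F_kF_l)\to k\wedge l$ as $t\to\infty$. The
first term of $\Sigma_{kl}$ thus integrates to $k\wedge l-\int\phi_k\phi_l$.
Put $\bar\phi_k(t)=t^{-1}\int_0^t\phi_k\le\min(1,k/t)$. By
\eqref{eq:stationary} and \eqref{eq:mean-F},
$\alpha\,\pi(au_k)=\bar\phi_k-\phi_k$. Also
\[
 (\bar\phi_k-\phi_k)(\bar\phi_l-\phi_l)
 =\phi_k\phi_l-\partial_t(t\bar\phi_k\bar\phi_l),
\]
and $t\bar\phi_k\bar\phi_l$ vanishes at $0$ and $\infty$. So the subtracted
term integrates to $m^{-1}\int\phi_k\phi_l$. As
$\int\phi_k\phi_l=\E(k\xi\wedge l\xi')$, the first assertion follows.

The kernel \eqref{eq:covariance} is thus positive semidefinite. It is
homogeneous of degree one, and
$\Var\{Y(k)-Y(l)\}=|k-l|-(1+1/m)\int(\phi_k-\phi_l)^2\le|k-l|$. Kolmogorov's
criterion gives the assertions about $Y$.

The process $U(y)=e^{-y/2}Y(e^y)$ is stationary, and
\[
 \alpha^{-1}e^{-y/2}Z(e^y)=\int_0^\infty e^{-s/2}U(y-s)\dd s-U(y).
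\]
The transfer function of this filter is
$(\frac12+\mathrm i\omega)^{-1}-1
=(\frac12-\mathrm i\omega)/(\frac12+\mathrm i\omega)$, which has modulus
one. The filtered Gaussian process therefore has the same spectral measure
as $U$, and hence the same law. Finally, $V^*/\alpha^2$ is the integral of
$(\frac14+\omega^2)^{-1}$ against this spectral measure, whose total mass is
$\sigma^2>0$.
\end{proof}

\begin{lemma}\label{lem:bracket}
Let $Q_{kl}(t)=\E[\Delta_k(t)\Delta_l(t)\mid\F_{t-}]$. For $k,l\ge1$,
\[
 \sum_t\E\Bigl|Q_{kl}(t)-\int_{t-}^t\Sigma_{kl}(s)\dd s\Bigr|\le C(kl)^{1/4}.
\]
\end{lemma}

\begin{proof}
Since $0\le u\le1$, we have
$|\partial_t\Sigma_{kl}|\le C\pi(a|\partial_tu_{k,t}|+a|\partial_tu_{l,t}|)$.
By \eqref{eq:variation}, replacing each integral by $\Sigma_{kl}(t)/m$ costs
at most $C$ in total. Write $P_tf=W_t^{-1}\NN_{t-}f$ and $Pf=\pi f/(mp)$.
Then
\[
 Q_{kl}(t)=P_t(au_{k,t}u_{l,t})-P_t(au_{k,t})P_t(au_{l,t}),
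\]
and $\Sigma_{kl}(t)/m$ is the same expression with $P$ in place of $P_t$.
Lemma~\ref{lem:concentration} and $W_t=mpt+O(1)$ give
$\|P_tf-Pf\|_2\le C(\pi f^2/t)^{1/2}$ for bounded $f$.

The error in the first term is thus at most $C\{g_k(t)g_l(t)\}^{1/2}$ in
mean, where $g_k(t)=\{\pi(a^2u_{k,t}^4)/t\}^{1/2}$. By \eqref{eq:moments},
\[
 \sum_tg_k(t)\le C\sum_tt^{-1/2}\min\{1,(k/t)^{1/2+\alpha/4}\}\le C\sqrt k,
\]
so these errors sum to at most $C(kl)^{1/4}$ by Cauchy--Schwarz.

For the product term, \eqref{eq:moments} and $\alpha<1$ give, for all $t$,
\[
 \|(P_t-P)(au_{k,t})\|_2\le Ck^{1/4}t^{-3/4},\qquad
 P(au_{k,t})\le C\min(1,k/t).
\]
The summed mean error is therefore at most
\[
 C\sum_t\bigl\{k^{1/4}t^{-3/4}\min(1,l/t)+l^{1/4}t^{-3/4}\min(1,k/t)
   +(kl)^{1/4}t^{-3/2}\bigr\}\le C(kl)^{1/4}.\qedhere
\]
\end{proof}

\subsection{One coupling for all scales}
For each integer $b\ge0$, divide $[2^b,2^{b+1})$ into $2^{\lfloor b/9\rfloor}$
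equal intervals, and let $\mathcal K$ be the set of all left endpoints. We
use the following theorem of \citet{goldstein1979}. Suppose that $X$ and $X'$
are random real sequences, and that the total variation distance between the
laws of $(X_i)_{i\ge i_0}$ and $(X'_i)_{i\ge i_0}$ tends to zero as
$i_0\to\infty$. Then they can be coupled so that, almost surely, $X_i=X'_i$
for all large $i$.

\begin{proposition}\label{prop:coupling}
The graph process and $Y$ can be coupled so that, almost surely,
\[
 \sup_{k\in\mathcal K}k^{\eta-1/2}|M_k(\infty)-Y(k)|<\infty.
\]
\end{proposition}

\begin{proof}
Fix $\kappa$ with $4/9<\kappa<1/2-\eta$. Then
$\sum_{k\in\mathcal K}k^{1/3-\kappa}\le\sum_b2^{b(4/9-\kappa)}<\infty$. With
independent standard normal variables $\chi_k,\chi'_k$, independent of the
graph and of $Y$, put
\[
 X_k=M_k(\infty)+k^\kappa\chi_k,\qquad X'_k=Y(k)+k^\kappa\chi'_k,\qquad
 k\in\mathcal K.
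\]
Let $I\subset\mathcal K$ be finite, let $\mathcal B\subset\R^I$ be a Borel
set, and define
$\Phi(y)=\PP\{(y_k+k^\kappa\chi_k)_{k\in I}\in\mathcal B\}$. Differentiating
the normal density shows that, for $i\le3$, the partial derivative of $\Phi$
in coordinates $k_1,\dots,k_i$ is bounded by $C(k_1\cdots k_i)^{-\kappa}$.
Here $C$ does not depend on $I$ or $\mathcal B$.

Let $\zeta(t)$, $t\in\TT$, be independent centered Gaussian vectors in
$\R^I$, independent of the graph. Their covariance matrices are
$\int_{t-}^t\Sigma$ for $t>2$ and $\int_0^2\Sigma$ for $t=2$. By
Lemma~\ref{lem:covariance}, their sum has the law of $(Y(k))_{k\in I}$. Write
$\Delta(t)=(\Delta_k(t))_{k\in I}$, set $\Delta(2)=0$, and let
$\Xi_t=\sum_{s<t}\Delta(s)+\sum_{s>t}\zeta(s)$. Both series converge in
$L^2$, so telescoping gives
\[
 \PP(X_I\in\mathcal B)-\PP(X'_I\in\mathcal B)
 =\sum_{t\in\TT}\E\{\Phi(\Xi_t+\Delta(t))-\Phi(\Xi_t+\zeta(t))\}.
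\]
Expand each term to second order about $\Xi_t$, and condition on $\F_{t-}$
and $(\zeta(s))_{s>t}$. The linear terms vanish. By
Lemma~\ref{lem:bracket} and $|\int_0^2\Sigma_{kl}|\le2m$, the quadratic terms
contribute at most $C\sum_{k,l\in I}(kl)^{1/4-\kappa}$. The remainders
contribute at most
\[
 C\sum_{t\in\TT}\E\Bigl\{\sum_{k\in I}k^{-\kappa}
       (|\Delta_k(t)|+|\zeta_k(t)|)\Bigr\}^3.
\]
Now $\sum_t\E|\Delta_k(t)|^3\le Ck$ by Lemma~\ref{lem:martingale}. The same
bound holds for $\zeta_k$, whose variances are bounded and sum to
$\sigma^2k$. Minkowski's inequality on the product of $\TT$ and the
probability space then yields
\[
 |\PP(X_I\in\mathcal B)-\PP(X'_I\in\mathcal B)|
 \le C\Bigl(\sum_{k\in I}k^{1/4-\kappa}\Bigr)^2
    +C\Bigl(\sum_{k\in I}k^{1/3-\kappa}\Bigr)^3.
\]

The total variation distance between two laws on a countable product is the
supremum of the distances between their finite marginals. The distance
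between the laws of $(X_k)_{k\ge k_0}$ and $(X'_k)_{k\ge k_0}$ therefore
tends to zero as $k_0\to\infty$, and Goldstein's theorem couples $X$ and
$X'$ so that they eventually agree. Using regular conditional distributions,
adjoin the graph and $\chi$ given $X$, and $(Y,\chi')$ given $X'$. Then
$|M_k(\infty)-Y(k)|\le k^\kappa(|\chi_k|+|\chi'_k|)$ for all large
$k\in\mathcal K$. The right side is $O(k^\kappa\sqrt{\log k})$ almost surely
by the Borel--Cantelli lemma.
\end{proof}

\subsection{The tail counts}
\begin{proposition}\label{prop:tail}
Under the coupling of Proposition~\ref{prop:coupling}, \eqref{eq:main-tail}
holds.
\end{proposition}

\begin{proof}
Group the thresholds $d$ by the block $[2^b,2^{b+1})$ that contains $nq_d$,
where $b\le\log_2n$ is an integer. Suppose first that $b<0$. Monotonicity of
$T_n$ and Lemmas~\ref{lem:mean} and~\ref{lem:covariance} bound the expected
maximum of $T_n(d)+nq_d+|Y(nq_d)|$ over the block by $C2^{b/2}$. Here
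$w_n(s)=s$, so these blocks contribute at most $C\sum_{b<0}2^{b\eta}$ to the
mean of the supremum in \eqref{eq:main-tail}.

Now let $b\ge0$ and $w=w_n(2^b)\in[1,2^b]$. Divide the block into
$2^{\lfloor(\log_2w)/9\rfloor}$ equal half-open cells. There are at most
$w^{1/9}$ cells, their length is at most $2^{b+1}w^{-1/9}$, and their left
endpoints are integers in $\mathcal K$. Let $k=k(d)\le n$ be the left
endpoint of the cell containing $nq_d$, and put
$f_d=\one_{(d,\infty)}-F_{k,n}$. Then
\begin{equation}\label{eq:five}
\begin{split}
 T_n(d)-nq_d-Y(nq_d)={}&S_nf_d+\{S_nF_{k,n}-M_k(n)\}+\{M_k(n)-M_k(\infty)\}\\
 &+\{Y(k)-Y(nq_d)\}+\{M_k(\infty)-Y(k)\}.
\end{split}
\end{equation}
Proposition~\ref{prop:coupling} handles the last term for all blocks at
once, because $w\le k$. We show that the maximum modulus over the block of
each other term has mean at most $C2^{b/2}w^{-1/19}$. This suffices, since
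$\sum_{0\le b\le\log_2n}w_n(2^b)^{1/20-1/19}$ is bounded in $n$.

The sets $\{j:j>d\}$ and $\{j:a(j)>x_{k,n}\}$ are nested. Hence
\eqref{eq:indicator} and $(k/n)^\alpha\le C/w$ give
\[
 n\,\pi f_d^2\le n\,\pi|f_d|\le|nq_d-k|+Ck(k/n)^{\alpha/2}\le C2^bw^{-1/9}.
\]
In each interval $[i,i+1)$ of the block, $i$ an integer, retain only the
smallest and largest $d$ with $nq_d$ in that interval. At most
$\min\{2^{b+1},C(n/2^b)^\alpha\}\le Cw$ thresholds are retained. A discarded
$d$ lies between two retained values $d_1<d_2$ with the same $k$, and
monotonicity of $T_n$ gives $S_nf_{d_2}-1\le S_nf_d\le S_nf_{d_1}+1$. The
exponential bound in Lemma~\ref{lem:concentration} and Jensen's inequality
now give
\[
 \E\max_d|S_nf_d|\le1+C2^{b/2}w^{-1/18}\log(2w).
\]
The second and third terms of \eqref{eq:five} depend only on the cell. By
Lemma~\ref{lem:martingale}, their expected maxima are at most $Cw^{1/9}$ and
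$C(w^{1/9}2^bw^{-1/2})^{1/2}$. For the fourth term, self-similarity and the
H\"older seminorm of order $9/19$ give $C2^{b/2}w^{-1/19}$. Since
$w\le2^b$, all four bounds are at most $C2^{b/2}w^{-1/19}$.
\end{proof}

\subsection{The random threshold and the two estimators}
Put $\varepsilon(s)=\sqrt s\,w_n(s)^{-\eta}$ and
$\bar w(s)=\max\{w_n(s),1/w_n(s)\}$, so that $\bar w=w_n$ on $[1,n]$. Let
$\mathcal A_n$ be the event that the supremum in \eqref{eq:main-tail} is at
most $A$ and
\begin{equation}\label{eq:modulus}
 |Y(s)-Y(s')|\le A\sqrt s\,\bar w(s)^\eta(1-s'/s)^{1/3},\qquad
 0\le s'<s\le n.
\end{equation}
The H\"older seminorms of order $1/3$ of $2^{-b/2}Y(2^b\,\cdot)$ on $[0,2]$
have a common finite mean, and $\sum_{b\le\log_2n}\bar w(2^b)^{-\eta}\le C$.
With Markov's inequality and Proposition~\ref{prop:tail}, this shows that
$\inf_n\PP(\mathcal A_n)\to1$ as $A\to\infty$. For the rest of this section
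we argue deterministically on $\mathcal A_n$. Constants may depend on $A$,
but not on $n$ or $k$.

\begin{lemma}\label{lem:threshold}
On $\mathcal A_n$, let $1\le k<n$, $w=w_n(k)$, and let $d\ge m-1$ satisfy
$|d-\hd|\le m+1$. Then $\hd\asymp(n/k)^\alpha$, $nq_d\asymp k$, and
\begin{gather}
 |nq_d-k|\le Ckw^{-2/5},\qquad |Y(k)|+|Z(k)|\le C\sqrt k\,w^\eta,
 \label{eq:rough}\\
 T_n(d)=nq_d+Y(k)+O(\varepsilon(k)).\label{eq:count}
\end{gather}
If $d\ge m$ and $|\gamma_j-1/j|\le C_0j^{-2}$ for $j\ge d$, then, with a
constant depending also on $C_0$,
\begin{equation}\label{eq:sum}
 \sum_{j\ge d}\gamma_j\{T_n(j)-nq_j\}=Z(k)+\alpha Y(k)+O(\varepsilon(k)).
\end{equation}
\end{lemma}

\begin{proof}
Write $s_j=nq_j$ and $E_j=T_n(j)-s_j$. We use that
$s_{j-1}/s_j=1+p/(j+\delta)$, and that $\log w_n(s)$ is $1$-Lipschitz as a
function of $\log s$. Taking $s'=0$ in \eqref{eq:modulus} gives
$|Y(s)|\le A\sqrt s\,\bar w(s)^\eta$. As $\bar w(s)\le wk/s$ for $s\le k$,
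the second bound in \eqref{eq:rough} follows. Also
\[
 |E_j|\le C\sqrt{s_j}\,\bar w(s_j)^\eta
 \le C\max(s_j^{1/2+\eta},s_j^{1/2-\eta}).
\]
Since $k\ge1$, \eqref{eq:threshold} now forces $s_{\hd}\le Ck$ and
$s_{\hd-1}\ge ck$. Hence $s_d\asymp k$ and $\hd\asymp(n/k)^\alpha\ge w$. A
second use of \eqref{eq:threshold} gives
$|s_d-k|\le C\sqrt k\,w^\eta+Ck/w\le Ckw^{-2/5}$, because $w\le k$.

By \eqref{eq:modulus} and $2\eta\le2/15$,
\begin{equation}\label{eq:shift}
 |Y(s_d)-Y(k)|+\Bigl|\int_k^{s_d}Y(s)\frac{\dd s}s\Bigr|
 \le C\sqrt k\,w^{\eta-2/15}\le C\varepsilon(k).
\end{equation}
This proves \eqref{eq:count}. For \eqref{eq:sum}, note that
$\gamma_j=\alpha\{1+O(1/j)\}\int_{s_{j+1}}^{s_j}\dd s/s$. For
$s\in[s_{j+1},s_j]$,
\[
 |E_j-Y(s)|+|E_j|/j\le C\varepsilon(s)+C\sqrt s\,\bar w(s)^\eta j^{-1/3}
 \le C\varepsilon(s).
\]
The last step uses $j\ge cw_n(s)$ when $s\ge1$, and $\bar w(s)=1/w_n(s)$ when
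$s<1$. Therefore
\[
 \Bigl|\sum_{j\ge d}\gamma_jE_j-\alpha\int_0^{s_d}Y(s)\frac{\dd s}s\Bigr|
 \le C\int_0^{s_d}\varepsilon(s)\frac{\dd s}s\le C\varepsilon(k),
\]
since $\varepsilon(s)\le\varepsilon(s_d)(s/s_d)^{1/2-\eta}$ for $s\le s_d$.
Now use \eqref{eq:shift} and the definition of $Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In view of Proposition~\ref{prop:tail}, it remains to bound the maxima in
\eqref{eq:main-hill}--\eqref{eq:main-bias} by constants on $\mathcal A_n$.
Put $\ell_d=q_dh_d=\sum_{j\ge d}q_j\log(1+1/j)$. By \eqref{eq:hill} and
\eqref{eq:sum},
\begin{equation}\label{eq:expansion}
 k\,\ha_n(k)=n\ell_{\hd}+Z(k)+\alpha Y(k)+O(\varepsilon(k)).
\end{equation}
Since $h_{\hd}=\alpha+O(1/w)$, \eqref{eq:rough} and \eqref{eq:count} give
$k\bar\alpha_n(k)=n\ell_{\hd}+\alpha Y(k)+O(\varepsilon(k))$. Subtraction
proves \eqref{eq:main-hill}. By \eqref{eq:threshold} and \eqref{eq:count},
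\[
 0\le k-T_n(\hd)\le T_n(\hd-1)-T_n(\hd)\le Ck/\hd+C\varepsilon(k).
\]
With $h_{\hd}=\alpha+O(1/\hd)$ and $\hd\asymp(n/k)^\alpha$, this proves
\eqref{eq:main-bias}.

For \eqref{eq:main-digamma}, let $d=\max(\hd,2m)$. Lemma~\ref{lem:threshold}
applies to $d$ and $d+1$. We have $m+\alpha(j-2m)=\alpha(j+\delta)$, and
\eqref{eq:pi} gives the exact identity
$\sum_{j>d}q_j/\{\alpha(j+\delta)\}=q_d$. The deterministic terms in
$\Psi(\alpha)$ therefore cancel, and \eqref{eq:count} and \eqref{eq:sum} yield
\begin{equation}\label{eq:score}
 \Psi(\alpha)=pZ(k)+O(\varepsilon(k)).
\end{equation}
For $y\in[\alpha/2,2\alpha]$ we have
$-y^2\Psi'(y)=\sum_{j>d}\gamma_jT_n(j)$, where
$\gamma_j=(j-2m)/(j-2m+m/y)^2$. Uniformly in $y$, these weights equal
$1/j+O(j^{-2})$ and are at least $c/j$. Hence $\sum_{j>d}\gamma_jq_j$ equals
$\alpha q_d\{1+O(1/d)\}$ and is at least $cq_d$. By \eqref{eq:rough} and
\eqref{eq:sum}, there is $k_0$ such that, for $k\ge k_0$ and these $y$,
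\[
 -\Psi'(y)\ge ck,\qquad -\Psi'(y)=\alpha y^{-2}k\{1+O(w^{-2/5})\}.
\]
Now $|\Psi(\alpha)|\le C\sqrt k\,w^\eta$. After increasing $k_0$, the
function $\Psi$ has a unique zero in $(\alpha/2,2\alpha)$. This zero is
$\ta_n(k)$, and $|\ta_n(k)-\alpha|\le Ck^{-1/2}w^\eta\le Cw^{-2/5}$. The mean
value theorem gives
\[
 \Psi(\alpha)=pk\{\ta_n(k)-\alpha\}+O(\sqrt k\,w^{\eta-2/5}).
\]
With \eqref{eq:score}, this is the required bound for $k\ge k_0$.

For $k<k_0$, the quantities $Z(k)$ and $w$ are bounded, so it suffices to
bound $\ta_n(k)$. It is zero if $T_n(d)=0$. Otherwise \eqref{eq:digamma}
gives $\ta_n(k)\le\sum_{j>d}T_n(j)/(j-2m)$, which is at most $Ck_0$ by
\eqref{eq:sum}.
\end{proof}

\section{Proofs of the limit laws}\label{sec:limits}
\subsection{Deterministic ranks}
Write $k=k_n$ and $(Y_n,Z_n)=k^{-1/2}(Y(k),Z(k))$. This pair has the law of
$(Y(1),Z(1))$. Put $B_d=(d+\delta)(h_d-\alpha)$, which tends to $B$. By
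\eqref{eq:pi}, $\ell_d=\alpha(q_d+B_d\pi_d)$, and so
\begin{equation}\label{eq:bn}
 b_n:=k^{-1/2}(n\ell_{d_n}-\alpha k)=\alpha\lambda_n(B_{d_n}-\theta_n).
\end{equation}
Equation~\eqref{eq:expansion} becomes
\begin{equation}\label{eq:master}
 \sqrt k\{\ha_n(k)-\alpha\}
 =b_n+k^{-1/2}n(\ell_{\hd}-\ell_{d_n})+Z_n+\alpha Y_n+o_p(1).
\end{equation}
For each fixed integer $i$, $\Var\{Y(nq_{d_n+i})-Y(k)\}=o(k)$. Hence
\eqref{eq:main-tail} gives
\begin{equation}\label{eq:crossing}
 k^{-1/2}\{T_n(d_n+i)-k\}=Y_n+k^{-1/2}(nq_{d_n+i}-k)+o_p(1).
\end{equation}
The left side is nonpositive exactly when $\hd\le d_n+i$.

\begin{proof}[Proof of Theorem~\ref{thm:regimes}]
Case~(i) follows from \eqref{eq:main-hill}, \eqref{eq:main-bias} and
\eqref{eq:lambda}.

In case~(ii), the right side of \eqref{eq:crossing} is
$Y_n-\lambda(\theta+i)+o_p(1)$. As $Y_n$ has a fixed continuous law,
$\hd-d_n=\lceil Y_n/\lambda-\theta\rceil$ with probability tending to one.
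Also $\ell_d-\ell_{d+1}=q_d\log(1+1/d)\sim\alpha\pi_d$. Thus
\eqref{eq:master} equals
\[
 \alpha\lambda\bigl(B-\theta-\lceil Y_n/\lambda-\theta\rceil\bigr)
 +Z_n+\alpha Y_n+o_p(1)=Z_n+g(Y_n)+o_p(1),
\]
where $g(y)=\alpha\lambda\{B-\fr(\theta-y/\lambda)\}$. Let $X=Z(1)+g(Y(1))$
and $c_0=\Cov\{Y(1),Z(1)\}$. Exponential tilting of the Gaussian pair gives
$\E e^{sX}=e^{Vs^2/2}\,\E e^{sg(Y(1)+c_0s)}$. The function $g$ has period
$\lambda$, and the density of $Y(1)+c_0s$ modulo $\lambda$ is bounded below
uniformly in $s$. Therefore $s^{-1}\log\E e^{sX}-Vs/2$ tends to
$\alpha\lambda B$ as $s\to\infty$ and to $\alpha\lambda(B-1)$ as
$s\to-\infty$. If $X$ were normal or constant, this function of $s$ would be
affine and could not have two distinct finite limits.

In case~(iii), let $d\in\{d_n-1,d_n\}$ satisfy $k-nq_d=z_n\sqrt k$. At the
thresholds $d-1$ and $d+1$, \eqref{eq:crossing} tends in probability to
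$+\infty$ and $-\infty$. At $d$ it equals $Y_n-z+o_p(1)$. Hence
$\hd=d+\one\{Y_n>z\}$ with probability tending to one. Since
$nq_d/k=1+O(k^{-1/2})$, \eqref{eq:expansion} gives
\[
 \ha_n(k)=h_d-\one\{Y_n>z\}\log(1+1/d)+O_p(k^{-1/2}).
\]
The claim follows from \eqref{eq:excess}, because $d_n/\sqrt k\to0$ by
\eqref{eq:lambda}.

In case~(iv), both $\lambda_n\theta_n$ and $\lambda_n(1-\theta_n)$ diverge.
By \eqref{eq:crossing} with $i=-1,0$, we have $\PP(\hd=d_n)\to1$, and
\eqref{eq:master} gives the limit.

If $\min(\lambda_n,1/|z_n|)\to0$, split the indices according to which term
is smaller and apply (i) and~(iv). Otherwise some subsequence falls under
(ii) or~(iii). Its limit is nondegenerate and not normal, so the convergence
of types theorem excludes a standard normal limit under any normalization.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:necessity}]
Let $\mathcal E_m=\{\delta>-m:0\le B\le1,\ V^*=V\}$.
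Lemma~\ref{lem:exceptional} shows that this set is finite, omits $0$, and is
empty for $m\ge3$. Sufficiency of \eqref{eq:rate} is case~(i). Suppose that
\eqref{eq:known} holds and $\lambda_n\not\to0$. No subsequence can fall under
(ii) or~(iii), by convergence of types, so some subsequence falls under~(iv).
Along it, $\sqrt k\{\ha_n(k)-\alpha\}-b_n\convd N(0,V^*)$. Comparison with
\eqref{eq:known} gives $b_n\to0$ and $V^*=V$. As $\lambda_n\to\infty$ there,
\eqref{eq:bn} gives $\theta_n\to B$. Thus $B\in[0,1]$ and
$\delta\in\mathcal E_m$.

For $m=1$, Lemma~\ref{lem:exceptional} provides $\delta\in(-1,0)$ with
$V^*=V$ and $0<B<1$. For large $n$, take $d=\lfloor\log n\rfloor$ and
$k_n=\lfloor n(q_d+B_d\pi_d)\rfloor$. This sequence is intermediate, with
$d_n=d$, $\theta_n\to B$, $\lambda_n\to\infty$ and $|b_n|\le k_n^{-1/2}$.
Case~(iv) then gives \eqref{eq:known}.
\end{proof}

\subsection{The maximum over all ranks}
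We use the two-sided form of the theorem of \citet{pickands1969}, given by
\citet[Theorem~A1 and Corollary~A1]{br1973}. Let $U$ be a continuous centered
stationary Gaussian process whose covariance $\varrho$ is square integrable
and satisfies $\varrho(y)=1-C_1|y|+o(|y|)$ as $y\to0$, with $C_1>0$. Then, as
$L\to\infty$,
\begin{equation}\label{eq:pickands}
 \PP\Bigl\{\sqrt{2\log L}\,\max_{[0,L]}|U|\le2\log L+\tfrac12\log\log L
 +\log\frac{2C_1}{\Gamma(1/2)}+x\Bigr\}\to\exp(-e^{-x}).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:band}]
Write $L=L_n$. By Lemma~\ref{lem:covariance},
$U(y)=e^{-y/2}Z(e^y)/\sqrt V$ is stationary, with
\[
 \sigma^2\varrho(y)=e^{-|y|/2}-(1+1/m)\,\E(e^{y/2}\xi\wedge e^{-y/2}\xi').
\]
The expectation is even in $y$ and at most $e^{-|y|/2}$. Since $\xi\ne\xi'$
almost surely, dominated convergence shows that it is differentiable at $0$,
and its derivative there must vanish. So \eqref{eq:pickands} holds with
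$2C_1=\sigma^{-2}$.

Let $0\le y\le L$ and $k=\lfloor e^y\rfloor$. On $\mathcal A_n$,
\eqref{eq:modulus} and \eqref{eq:rough} give
$|Z(k)/\sqrt k-\sqrt V\,U(y)|\le Cw_n(k)^\eta k^{-1/3}\le Cw_n(k)^{-\eta}$.
Also $w_n(k)\ge ce^{\alpha\min(y,L-y)}$. Hence \eqref{eq:main-digamma} implies
\begin{equation}\label{eq:log-scale}
 \sup_{0\le y\le L}e^{\alpha\eta\min(y,L-y)}
 \bigl|\sqrt{k/V}\{\ta_n(k)-\alpha\}-U(y)\bigr|=O_p(1).
\end{equation}
If $K_n=O(n^{2/(p+2)})$, then $\sqrt k(k/n)^\alpha\le C(k/K_n)^{1/2}$. In that
case \eqref{eq:main-hill} and \eqref{eq:main-bias} give
\eqref{eq:log-scale} for $\ha_n$ as well.

On the two end intervals of $[0,L]$ of length $\sqrt L$,
\eqref{eq:pickands} and \eqref{eq:log-scale} bound the standardized
estimator by $\{1+o_p(1)\}\sqrt{\log L}$. With probability tending to one,
this is below $c_n(x)/\sqrt V\sim\sqrt{2\log L}$. On the middle interval, the
standardized estimator differs from $U$ by $O_p(e^{-\alpha\eta\sqrt L})$.
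Apply \eqref{eq:pickands} to that interval. Replacing its length
$L-2\sqrt L$ by $L$ changes $x$ by $o(1)$, which proves the limit with
$c_n(x)$.

Finally, $\ta_n(\lfloor\sqrt n\rfloor)=\alpha+O_p(n^{-1/4})$, and $\sigma$ is a
smooth positive function of $\alpha$ by \eqref{eq:sigma}. Thus
$\widehat c_n(x)-c_n(x)=O_p(n^{-1/4}\sqrt{\log L})=o_p(1/\sqrt{\log L})$, and
the limit is unchanged.
\end{proof}

\section{Discussion}\label{sec:discussion}
The tail counts have the same Gaussian fluctuations at all intermediate
ranks. The four cases of Theorem~\ref{thm:regimes} arise only when these
counts are inverted on the integer lattice. The estimator $\ta_n$ avoids
them because it is normalized by the number of strict exceedances, and
because its estimating equation holds exactly for the law $\pi$ at every
threshold. This relies on the form of $\pi$ above the threshold, so we make
no claim about its bias in other graph models. When the model is trusted at
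all degrees, maximum likelihood has the faster rate $\sqrt n$.

The exponent $\eta=1/20$ is not optimized. When $k$ or $n/k$ stays bounded,
Theorem~\ref{thm:main} gives tightness only. We have not located the points
of the finite sets $\mathcal E_1$ and $\mathcal E_2$. The parameters $m$ and
$\delta$ are fixed throughout, and Lemmas~\ref{lem:mean}
and~\ref{lem:concentration} use the deterministic total weight in
\eqref{eq:attachment}. Other attachment rules are not covered.

\appendix
\section{Bounds for the Gamma test functions}\label{sec:gamma}
\begin{lemma}\label{lem:gamma}
The bounds \eqref{eq:moments} and \eqref{eq:indicator} hold.
\end{lemma}

\begin{proof}
Write $F_x,u_x$ for $F_{k,t},u_{k,t}$, where $x=x_{k,t}$, and note that
$x^{-p}=\beta^{-p}k/t$. The weight $a$ takes the values $r,r+1,\dots$. For
$x\le\max(1,\beta)$,
\[
 \pi(a^iu_x^\nu)\le\sum_aa^ix^a/\Gamma(a+1)\le Cx^r.
\]
Both assertions follow in this range, so assume $x\ge1$.

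For $y>0$, Stirling's lower bound gives
$u_y\le a^{-1/2}\exp[-\{a\log(a/y)-a+y\}]$. The expression in braces is
nonnegative, and it is at least $cy$ when $a\le y/2$. Hence
$u_y\le Cy^{-1/2}$. Use $u_x=u_y(x/y)^ae^{y-x}$ with $y=xe^{\pm1/\sqrt x}$,
for which $y-x\le\pm\sqrt x+1$. This gives
\[
 u_x\le Cx^{-1/2}e^{-|a-x|/\sqrt x}.
\]
We have $1-F_x(j)=\sum_{j'\ge j}u_x(j')$ and
$F_x(j)=F_x(m)+\sum_{m\le j'<j}u_x(j')$, with $F_x(m)\le2^re^{-x/2}$. Summing
the geometric series gives
$|F_x-\one\{a>x\}|\le Ce^{-|a-x|/\sqrt x}$.

For $i\in\{0,1,2\}$,
\[
 \pi\bigl(a^ie^{-|a-x|/\sqrt x}\bigr)
 \le C\sum_aa^{i-p-1}e^{-|a-x|/\sqrt x}\le Cx^{i-p-1/2}.
\]
Indeed, the terms with $x/2\le a\le2x$ contribute at most this order, and all
other terms have $|a-x|/\sqrt x\ge(\sqrt a+\sqrt x)/4$. It follows that
$\pi(a^iu_x^\nu)\le Cx^{i-p-(\nu+1)/2}$ and
$\pi|F_x-\one\{a>x\}|\le Cx^{-p-1/2}$. Finally, \eqref{eq:pi} gives
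$t\,\pi\one\{a>x\}=k\{1+O(1/x)\}$.
\end{proof}

\section{Comparison of the two variances}\label{sec:variances}
For $x,y>0$ one has
$\int_0^1\!\int_0^1(sx\wedge ty)(st)^{-1}\dd s\dd t
=(x\wedge y)\{2+|\log(x/y)|\}$. Since
$Z(1)+\alpha Y(1)=\alpha\int_0^1Y(s)\dd s/s$, integration of
\eqref{eq:covariance} gives
\begin{equation}\label{eq:vstar}
 V^*=\alpha^2\bigl(2-(1+1/m)\,\E[(\xi\wedge\xi')\{2+|\log(\xi/\xi')|\}]\bigr).
\end{equation}

\begin{lemma}\label{lem:exceptional}
The set $\mathcal E_m=\{\delta>-m:0\le B\le1,\ V^*=V\}$ is finite, does not
contain $0$, and is empty for $m\ge3$. The set $\mathcal E_1$ contains a point
of $(-1,0)$, and $0<B<1$ at that point.
\end{lemma}

\begin{proof}
By \eqref{eq:covariance} and \eqref{eq:vstar}, $V-V^*$ has the sign of
\begin{equation}\label{eq:difference}
 \E[(\xi\wedge\xi')\{1+|\log(\xi/\xi')|\}]-\frac m{m+1}.
\end{equation}
Let $G,G'$ be independent copies of $G_r$, let $\Lambda=|\log(G/G')|$, and put
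$H(y)=1+py-\frac12(e^y+e^{(p-1)y})$. Since
$\E(G^{p-1}G')/\E G^p=r/(r+p-1)=m/(m+1)$, symmetry shows that
\eqref{eq:difference} equals $\E\{(G\wedge G')^pH(\Lambda)\}/\E G^p$. We study
this ratio for arbitrary $r>0$ and $p>1$. The variable $\Lambda$ is
independent of $G+G'$ and has density proportional to $\cosh(y/2)^{-2r}$ on
$(0,\infty)$. Also $G\wedge G'=(G+G')/(1+e^\Lambda)$. The ratio thus has the
sign of
\[
 \mathcal J(r,p)=\int_0^\infty H(y)e^{-py/2}\cosh(y/2)^{-2r-p}\dd y.
\]
The function $H$ is concave, with $H(0)=0<H'(0)$ and $H(y)\to-\infty$. It
therefore changes sign once, at some $y_0>0$, and
$\mathcal J(r,p)\ge\cosh(y_0/2)^{2-2r}\mathcal J(1,p)$ for $r\ge1$.

For $r=1$, the variable $(G\wedge G')/(G+G')$ is uniform on $(0,1/2)$.
Integration by parts evaluates the ratio as
\[
 2^{-p}+2p\int_0^{1/2}\frac{u^p}{1-u}\dd u-\frac1p=\frac{\Omega(p)-1}p,\qquad
 \Omega(p)=p2^{-p}\Bigl(1+\sum_{i\ge0}\frac{2^{-i}p}{p+1+i}\Bigr).
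\]
The factor $p2^{-p}$ is log-concave and the factor in parentheses is concave,
so $\Omega$ is log-concave. The first five terms of the series give
$\Omega(4/3)>0.529\cdot1.892>1$ and $\Omega(13/6)>0.482\cdot2.111>1$. Hence
\begin{equation}\label{eq:strict}
 V>V^*\qquad\text{whenever $r\ge1$ and $4/3\le p\le13/6$.}
\end{equation}
This covers $\delta=0$ for every $m$. The condition $0\le B\le1$ is
equivalent to $-5m/(2m+2)\le\delta\le1/2$. For $m\ge3$ it implies
$11/8\le p\le13/6$ and $r\ge9/8$, so $\mathcal E_m$ is empty by
\eqref{eq:strict}.

The integral $\mathcal J(m+\delta,2+\delta/m)$ converges locally uniformly for
complex $\delta$ with real part greater than $-m$. It is therefore analytic
there. It is nonzero at $\delta=0$, so its zeros are isolated. As
$\mathcal E_2\subset[-5/3,1/2]$, the set $\mathcal E_2$ is finite. For $m=1$,
the inequality $(1+y)e^{-y/2}\le2$ bounds the expectation in
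\eqref{eq:difference} by
\[
 2(\E\sqrt\xi)^2=\frac{2\,\Gamma(r+p/2)^2}{\Gamma(r)\Gamma(r+p)},
\]
which tends to zero as $\delta\downarrow-1$. Thus $V<V^*$ near $\delta=-1$,
and $\mathcal E_1$ is finite. By \eqref{eq:strict} and continuity, $V=V^*$ at
some $\delta\in(-1,0)$. There $B=(2\delta+5/2)/(\delta+3)\in(1/4,5/6)$.
\end{proof}

\setlength{\bibsep}{2pt}
\end{document}
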